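# THE LIMIT OF THE GLAD–POLAK MULTIPLIER FORMULA: SEMIDEFINITE QUADRATIC WEIGHTS AND SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glad and Polak compute Lagrange multipliers by minimizing a convex quadratic function whose Hessian is a polynomial of degree two in the problem data. This paper determines the closed convex cones $K$ for which the constraint $g(x)\in K$ admits a formula of that kind, correct at all nondegenerate Kuhn–Tucker points in any number of variables. Apart from free and equality components, they are exactly the symmetric cones. No sum of squares structure is assumed.

## 1. INTRODUCTION

Differentiable exact penalty functions go back to Fletcher [8], who replaced the multiplier in an augmented Lagrangian by a function of $x$. For inequality constraints $g(x)\le0$, a smooth function suitable for this purpose was found by Glad and Polak [12]:

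$$\lambda(x)=\arg\min_\lambda\ \{\|\nabla f(x)+Dg(x)^T\lambda\|^2+\langle\lambda,G(g(x))\lambda\rangle\},\tag{1}$$

where $G(y)=\operatorname{diag}(y_j^2)$. Their penalty function and their test for limiting the penalty both rest on (1). The formula was later carried over to second order cones by Fukuda, Silva and Fukushima [10], and to semidefinite cones by Han [15] and by Fukuda and Lourenço [9]. These extensions take $G(y)=L_y^2$, where $L_y$ is Jordan multiplication by $y$. Following Lucidi [16], they also add a term that vanishes at feasible points. All these cones are symmetric, and one may ask whether a better choice of $G$ would reach others.

The closest negative results known to us concern bilinear complementarity relations. Rudolf, Noyan, Papp and Alizadeh [18] showed that several important cones have few such relations, and Gowda and Tao [13] identified the relations with the Lie algebra of the automorphism group. That theory bears on (1) when $\langle\lambda,G(y)\lambda\rangle$ is a sum of squares of bilinear forms. However, a nonnegative biquadratic form need not be a sum of squares [5], and Example 1 below shows that this happens for admissible $G$. Known characterizations of symmetric cones do not apply directly either. That of Barnum, Ududec and van de Wetering [2] assumes homogeneity, and that of Casalis [4] assumes that the quadratic matrix is the variance function of an exponential family.

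In this paper we show that no choice of $G$, positive semidefinite and of degree at most two, takes (1) beyond symmetric cones and their products with subspaces. The same holds if the whole objective in (1) is redesigned, subject to the same convexity and degree (Theorem 2). Neither of these two restrictions can be dropped.

The proof constructs a barrier from $G$ and then constructs the automorphisms from the barrier. It borrows several ideas. The divisibility condition at the boundary is familiar from polynomial diffusions [1]. The link between rational Legendre transforms and elementary Fourier transforms is studied in [6], and Laplace transforms are used to exclude zeros from a tube in [19]. The last step is in the spirit of the theories of self-scaled barriers [17] and order reversing maps [20]. What is new is that nonnegativity of one biquadratic form forces all of this structure.

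## 2. THE PROBLEM AND ITS REDUCTION TO A WEIGHT

We are concerned with

$$\min\{f(x)\mid g(x)\in K\},\tag{2}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth and $K$ is a closed convex cone. In [12], $K$ is the product of a nonpositive orthant and $\{0\}$.

**Notation:** We write $K^*=\{\lambda\mid\langle y,\lambda\rangle\ge0\ \forall y\in K\}$ and, for $y\in K$,

$$S(y)=\operatorname{span}(K^*\cap y^\perp).$$

A closed convex cone is *proper* if it has an interior and contains no line. A proper cone is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. In the orthogonal decomposition

$$\mathbb R^m=V_0\oplus(K\cap-K)\oplus(\operatorname{span}K)^\perp,\tag{3}$$

the last two summands carry the free and the equality components. The cone $K_0=K\cap V_0$ is proper in $V_0$. If $V_0=\{0\}$, we count $K_0$ as symmetric. □

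**Definition 1:** A *datum* is a triple $z=(y,J,v)\in\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n$, standing for $(g(x),Dg(x),\nabla f(x))$. It is *feasible* if $y\in K$. A feasible datum is *nondegenerate* if $\ker J^T\cap S(y)=\{0\}$. It is a *K-T (Kuhn–Tucker) datum with multiplier* $\lambda$ if

$$v+J^T\lambda=0,\qquad-\lambda\in K^*\cap y^\perp.\qquad□$$

For the cone of [12], nondegeneracy is linear independence of the active gradients.

**Definition 2:** A *quadratic multiplier formula* for $K$ in $n$ variables is a function

$$\langle\lambda,N(z)\lambda\rangle+2\langle r(z),\lambda\rangle\tag{4}$$

with the following properties.

(i) The entries of the symmetric matrix $N$ are polynomials of degree at most two, and $r$ is continuous.

(ii) $N$ is positive semidefinite on a neighborhood of the set of feasible data.

(iii) At each nondegenerate K-T datum, the multiplier is the unique minimizer of (4). □

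Formula (1) corresponds to $N=JJ^T+G(y)$ and $r=Jv$. An extra term that vanishes at feasible data, such as Lucidi's, has no effect on (iii).

**Definition 3:** A *weight* for a proper cone $K$ is a biquadratic form

$$b(y,\lambda)=\langle\lambda,G(y)\lambda\rangle=\langle y,H(\lambda)y\rangle\tag{5}$$

that is nonnegative on $\mathbb R^m\times\mathbb R^m$ and satisfies

$$\ker G(y)=S(y)\qquad\forall y\in K.\tag{6}$$

Here $G$ and $H$ are symmetric matrices of quadratic forms. □

The first proposition is the known construction, as used in [9], [10], [12], [15].

**Proposition 1:** A symmetric cone has a weight. If $K_0$ has a weight, then $K$ has a quadratic multiplier formula of the form (1) for every $n$.

**Proof:** If $G$ is a weight for $K$ and $T$ is invertible, then $TG(T^{-1}y)T^T$ is a weight for $TK$. We may therefore take a symmetric cone to be the cone of squares of a Euclidean Jordan algebra [7]. For $y$ in this cone, $\ker L_y$ is the Peirce 0-space of the support idempotent of $y$, and this space is spanned by $K\cap y^\perp$. Hence $L_y^2$ is a weight.

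Given a weight $G_0$ for $K_0$, put $G=\operatorname{diag}(G_0,I,0)$ according to (3), with $G_0$ evaluated at the $V_0$-component of $y$. Then (6) holds for $K$. At a nondegenerate K-T datum, the objective in (1) is nonnegative, strictly convex, and zero at the multiplier. □

**Proposition 2:** If $K$ has a quadratic multiplier formula for some $n\ge m$, then $K_0$ has a weight.

**Proof:** Let $y\in K$ and $-\lambda\in K^*\cap y^\perp$, and put $z=(y,J,-J^T\lambda)$. Then $N(z)\lambda+r(z)=0$ when $J$ has rank $m$, and by continuity for all $J$. The choice $\lambda=0$ gives $r(y,J,0)=0$. Therefore

$$N(y,J,0)\lambda=0\quad\text{whenever } y\in K,\ \lambda\in K^*\cap y^\perp,\ J^T\lambda=0.\tag{7}$$

In particular, $G(y):=N(y,0,0)$ annihilates $S(y)$.

For $w\in S(0)$, consider $\varphi_w(z)=\langle w,N(z)w\rangle$. It has degree at most two, vanishes at $z=0$, and is nonnegative near $0$. So it is a positive semidefinite quadratic form, and its zeros form a subspace.

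For any $J'$, the polynomial map $w\mapsto N(0,(\|w\|^2I-ww^T)J',0)w$ vanishes on $K^*$ by (7), hence on $S(0)=\operatorname{span}K^*$. Thus $\varphi_w(0,J,0)=0$ whenever $w\in S(0)$ and $J^Tw=0$.

Suppose now that $y\in K$, $w\in S(0)\setminus S(y)$ and $\varphi_w(y,0,0)=0$. Choose $J$ with range $w^\perp$. Then $\varphi_w(y,J,0)=0$, so (4) has the same value at $w$ as at $0$. But $(y,J,0)$ is a nondegenerate K-T datum with multiplier $0$, which contradicts (iii).

Finally, $V_0\subset S(0)$, and for $y\in K_0$ the space $S(y)\cap V_0$ is the corresponding space for the cone $K_0$. Hence $b(y,w)=\varphi_w(y,0,0)$, restricted to $V_0\times V_0$, is a weight for $K_0$. □

It remains to prove that a proper cone with a weight is symmetric.

## 3. THE WEIGHT $b$

A half-line is symmetric, so we take $m\ge2$. Most of the argument needs much less than (6).

**Assumption 1:** The cone $K$ is proper. The form (5) is nonnegative, $\det G\not\equiv0$, and $b(y,\lambda)=0$ whenever $y\in K$, $\lambda\in K^*$ and $\langle y,\lambda\rangle=0$. □

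This assumption is in force up to Theorem 2. We shall use the following elementary fact.

**(D)** Two coprime real polynomials cannot both vanish on a nonempty relatively open part of the boundary of a convex set with interior.

Indeed, their common zeros form an algebraic set of dimension at most $m-2$.

**Definition 4:** An *invariant* is a nonconstant homogeneous polynomial $p$, irreducible over $\mathbb R$, such that $p$ divides each entry of $G\nabla p$ and $p^2$ divides $b(y,\nabla p(y))$. Proportional invariants are identified. A *power product* is a nonzero real constant times a product of integer powers of invariants. *Dual* invariants and power products are defined by exchanging the roles of $y$ and $\lambda$. □

**Lemma 1:** (a) The invariants are finite in number, say $p_1,\dots,p_k$, and $k\le m$. For $s\in\mathbb R^k$ let $\psi_s=\sum s_i\log|p_i|$. There are matrices $A_s=\sum s_iA_i$ and a positive definite symmetric bilinear form $c$ such that

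$$G(y)\nabla\psi_s(y)=A_sy,\qquad\langle A_sy,\nabla\psi_{s'}(y)\rangle=c(s,s').\tag{8}$$

(b) Let $R\ne0$ be a homogeneous real rational function. If $G\nabla\log|R|$ is polynomial and $b(y,\nabla\log|R|)$ is constant, then $R$ is a power product.

(c) The product $p_1\cdots p_k$ vanishes on $\partial K$.

**Proof:** (a) Take any finite set of distinct invariants. Each $G\nabla p_i/p_i$ is polynomial and homogeneous of degree one. Each $\langle\nabla p_i,G\nabla p_j\rangle$ is divisible by $p_ip_j$, and comparison of degrees shows that the quotient is constant. This gives (8), with $c(s,s)=b(y,\nabla\psi_s)\ge0$.

If $c(s,s)=0$, then $\sum s_i\nabla p_i/p_i\equiv0$, because $\det G\not\equiv0$. Clearing denominators shows that $p_i$ divides $s_i\nabla p_i$, so $s=0$. Thus $c$ is positive definite. It follows that the vectors $\nabla p_i(y)/p_i(y)$ are linearly independent wherever they are all defined, so there are at most $m$ of them.

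(b) Write $R=p^\nu R'$, where $\nu\ne0$ and the irreducible polynomial $p$ divides neither the numerator nor the denominator of $R'$. Since $G\nabla\log|R|$ has no pole along $p$, we find that $p$ divides $G\nabla p$. In

$$b(y,\nabla\log|R|)=\nu^2\,\frac{b(y,\nabla p)}{p^2}+2\nu\Big\langle\frac{G\nabla p}{p},\nabla\log|R'|\Big\rangle+b(y,\nabla\log|R'|),$$

the left side and the last two terms have no pole along $p$. Hence $p^2$ divides $b(y,\nabla p)$.

(c) Every $y\in\partial K$ has a nonzero supporting vector $\lambda\in K^*\cap y^\perp$, and $G(y)\lambda=0$. So $\det G$ vanishes on $\partial K$. Take a minimal family of irreducible factors of $\det G$ whose zeros cover $\partial K$, and let $p$ belong to it. We show that $p$ is an invariant.

By minimality, $p$ vanishes on a nonempty relatively open set $U\subset\partial K$. By (D), we may shrink $U$ so that $\nabla p\ne0$ on it. By invariance of domain, $U$ is then open in the smooth part of $\{p=0\}$, so the supporting vectors at $y\in U$ are parallel to $\nabla p(y)$. Thus $G\nabla p=0$ on $U$, and $p$ divides $G\nabla p$ by (D).

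Write $b(y,\nabla p)=p\tilde p$. This nonnegative polynomial attains its minimum on $U$, so its gradient there, $\tilde p\,\nabla p$, is zero. By (D), $p$ divides $\tilde p$. □

We call $s$ *regular* if $\det\nabla^2\psi_s\not\equiv0$. The next lemma uses the nonnegativity of $b$ to invert $\nabla\psi_s$.

**Lemma 2:** (a) If all $s_i>0$, then every $\lambda\in\operatorname{int}K^*$ equals $\nabla\psi_s(y)$ for some $y\in\operatorname{int}K$, and $s$ is regular.

(b) We have $\det H\not\equiv0$. Hence Assumption 1 also holds for $K^*$, with $y$ and $\lambda$ exchanged.

(c) Put $Y_s(\lambda)=H(\lambda)^{-1}A_s^T\lambda$. There are dual power products $Q_1,\dots,Q_k$ with

$$Y_s=\sum_is_i\nabla\log|Q_i|\qquad\forall s.\tag{9}$$

For regular $s$, the rational maps $\nabla\psi_s$ and $Y_s$ are mutually inverse, and each $p_i\circ Y_s$ is a dual power product.

(d) There are exactly $k$ dual invariants $q_1,\dots,q_k$, and each occurs in some $Q_i$.

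(e) For regular $s$, $\det\nabla^2\psi_s$ is a power product.

**Proof:** (a) On $K$, the function $\prod|p_i(y)|^{s_i}e^{-\langle y,\lambda\rangle}$ vanishes on the boundary and at infinity. At a maximizer we have $\nabla\psi_s(y)=\lambda$. The image of $\nabla\psi_s$ thus has an interior, and $s$ is regular by Sard's theorem.

(b) By (8),

$$b(y,\lambda-\nabla\psi_s(y))=b(y,\lambda)-2\langle A_sy,\lambda\rangle+c(s,s)=:E_s(y,\lambda).\tag{10}$$

The polynomial $E_s$ is therefore nonnegative everywhere, and it vanishes on the graph of $\nabla\psi_s$. Its $y$-gradient must vanish there too:

$$H(\lambda)y=A_s^T\lambda\qquad\text{when }\lambda=\nabla\psi_s(y).\tag{11}$$

Let $s$ be regular. Choose a real point $y_0$, off the zeros of the invariants, at which $G$ and $\nabla^2\psi_s$ are nonsingular, and put $\lambda_0=\nabla\psi_s(y_0)$. If $H(\lambda_0)w=0$, then all three coefficients of the quadratic $t\mapsto E_s(y_0+tw,\lambda_0)$ vanish. Since $G$ is positive definite near $y_0$, (10) gives $\nabla\psi_s(y_0+tw)=\lambda_0$ for small $t$. Hence $w=0$.

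(c) Keep $s,y_0,\lambda_0$ as above. For $(\lambda,\sigma)$ near $(\lambda_0,s)$, the equation $\nabla\psi_\sigma(y)=\lambda$ has a solution near $y_0$, which by (11) is $Y_\sigma(\lambda)$. So $\nabla\psi_s$ and $Y_s$ are inverse locally, and hence as rational maps.

The function $\Phi(\lambda,\sigma)=\psi_\sigma(Y_\sigma(\lambda))-\langle Y_\sigma(\lambda),\lambda\rangle$ satisfies

$$\nabla_\lambda\Phi=-Y_\sigma,\qquad\partial\Phi/\partial\sigma_i=\log|p_i\circ Y_\sigma|.$$

Equating the mixed derivatives at $\sigma=s$, we obtain

$$H(\lambda)^{-1}A_i^T\lambda=\nabla\log|Q_i(\lambda)|,\qquad Q_i:=1/(p_i\circ Y_s).$$

This proves (9). It also shows that the homogeneous rational function $Q_i$ is independent of the regular $s$, up to a constant factor, and that $H\nabla\log|Q_i|$ is polynomial.

By (8), $b(Y_\sigma(\lambda),\lambda)=c(\sigma,\sigma)$ near $(\lambda_0,s)$, and hence identically. Taking for $\sigma$ the $i$th unit vector shows that $b(\nabla\log|Q_i|,\lambda)$ is constant. By the dual of Lemma 1(b), $Q_i$ is a dual power product.

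(d) Since $b(Y_\sigma,\lambda)=c(\sigma,\sigma)>0$ for $\sigma\ne0$, the maps $\nabla\log|Q_i|$ are linearly independent. So there are at least as many dual invariants as invariants. By (b) the reverse inequality holds too. The matrix $(n_{ij})$ of exponents of $q_j$ in $Q_i$ is therefore square and nonsingular.

(e) By (9), $Y_s$ is the gradient of a linear combination of the $\log|q_j|$. Its inverse is $\nabla\psi_s$, so this combination is regular. By the dual of (c), each $q_j\circ\nabla\psi_s$ is a power product.

Consequently $\nabla\psi_s$ maps $\Omega=\{y\in\mathbb C^m\mid p_1(y)\cdots p_k(y)\ne0\}$ into the set where $q_1\cdots q_k\ne0$. There $Y_s$ is holomorphic, by (9), and $Y_s\circ\nabla\psi_s$ is the identity on $\Omega$. So the real rational function $\det\nabla^2\psi_s$ has neither zeros nor poles in $\Omega$. By the Nullstellensatz, its irreducible factors are among the $p_i$. □

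We can now compute a Laplace transform, up to a constant factor.

**Lemma 3:** Let all $s_i>2$, and let $h\in\mathbb Z^k$ be the vector of exponents of $\det\nabla^2\psi_s$. Then

$$u(\lambda)=\int_K\prod_i|p_i(y)|^{s_i}\,e^{-\langle y,\lambda\rangle}\,dy$$

satisfies $\nabla u=-u\,Y_{s-h/2}$ at all $\lambda\in\operatorname{int}K^*$ with $\det H(\lambda)\ne0$.

**Proof:** Write $\psi=\psi_s$ and fix $a\in\mathbb R^m$. Define the symmetric matrix $\Gamma(y)$, linear in $y$, and the constant vector $d$ by

$$\langle\lambda,\Gamma(y)\lambda\rangle=\langle a,H(\lambda)y\rangle,\qquad d_l=\sum_j\partial\Gamma_{jl}/\partial y_j.$$

The derivative of $G$ in the direction $a$ is $2\Gamma$. The vector field $\xi(\lambda)=H(\lambda)a$ has divergence $2\langle d,\lambda\rangle$.

We work first off the zeros of the invariants. Differentiating the first equation of (8) in the direction $a$ gives

$$\eta:=G\,\nabla^2\psi\,a=A_sa-2\Gamma\nabla\psi.\tag{12}$$

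Pairing (11) with $a$ gives

$$\langle\nabla\psi,\Gamma\nabla\psi\rangle=\langle A_sa,\nabla\psi\rangle.\tag{13}$$

The gradient of (13) reads $\xi(\nabla\psi)=\nabla^2\psi\,\eta$. Thus the local diffeomorphism $\nabla\psi$ carries $\eta$ to $\xi$. Since $\log|\det\nabla^2\psi|$ equals $\psi_h$ up to a constant, the change of variables formula for the divergence yields

$$2\langle d,\nabla\psi\rangle=\operatorname{div}\eta+\langle\eta,\nabla\psi_h\rangle.\tag{14}$$

By (12) and (8),

$$\operatorname{div}\eta=-2\langle d,\nabla\psi\rangle-2\operatorname{tr}(\Gamma\nabla^2\psi),$$

$$\langle\eta,\nabla\psi_h\rangle=\langle\nabla^2\psi\,a,A_hy\rangle=-\langle A_ha,\nabla\psi\rangle.$$

The last equality comes from differentiating $\langle A_hy,\nabla\psi\rangle=c(h,s)$ in the direction $a$. So (14) becomes

$$\operatorname{tr}(\Gamma\nabla^2\psi)+2\langle d,\nabla\psi\rangle=-\tfrac12\langle A_ha,\nabla\psi\rangle.\tag{15}$$

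Adding (13) and (15) and multiplying by $\rho=e^\psi$, we get

$$\sum_{j,l}\frac{\partial^2(\Gamma_{jl}\,\rho)}{\partial y_j\,\partial y_l}=\langle A_{s-h/2}\,a,\nabla\rho\rangle.\tag{16}$$

Because all $s_i>2$, the function $\rho=\prod|p_i|^{s_i}$ is of class $C^2$. It vanishes together with its first two derivatives on the zeros of the invariants, which include $\partial K$. If we redefine $\rho$ as zero outside $K$, it therefore remains $C^2$ and satisfies (16) everywhere. It grows polynomially, as do its first two derivatives.

Multiplying (16) by $e^{-\langle y,\lambda\rangle}$ and integrating by parts, we find

$$-\langle a,H(\lambda)\nabla u(\lambda)\rangle=\langle A_{s-h/2}\,a,\lambda\rangle\,u(\lambda).$$

Since $a$ is arbitrary, the lemma follows. □

Recall that a homogeneous real polynomial $\pi$ is *hyperbolic* in the direction $e$ if $\pi(e)\ne0$ and $t\mapsto\pi(w+te)$ has only real roots for every real $w$. Its *hyperbolicity cone* is the closure of the component of $\{\pi\ne0\}$ containing $e$. By Gårding's theorem [11], this component is a convex cone.

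**Theorem 1:** Under Assumption 1, no invariant vanishes in $\mathbb R^m+i\operatorname{int}K$, and no dual invariant vanishes in $\mathbb R^m+i\operatorname{int}K^*$. Both $K$ and $K^*$ are hyperbolicity cones, namely those of $p_1\cdots p_k$ and of $q_1\cdots q_k$.

**Proof:** Choose $s_i>2$ such that $1,s_1,\dots,s_k$ are linearly independent over $\mathbb Q$. By Lemma 3 and (9),

$$\frac{\nabla u}{u}=-\sum_j\tau_j\frac{\nabla q_j}{q_j},\qquad\tau_j=\sum_i(s_i-h_i/2)\,n_{ij}.\tag{17}$$

Every $\tau_j$ is irrational, by Lemma 2(d). The function $u$ is holomorphic on the tube $\operatorname{int}K^*+i\mathbb R^m$ and positive at its real points. So (17) holds on the tube as an identity of meromorphic functions.

Suppose that $q_j$ has a zero in the tube. Since $q_1\cdots q_k$ is squarefree over $\mathbb C$, there is such a zero at which $\nabla q_j\ne0$ and the other $q_l$ do not vanish. Restrict (17) to a generic complex line through this point. The logarithmic derivative of a nonzero holomorphic function then has the irrational residue $-\tau_j$, which is impossible.

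By homogeneity, $q_j$ has no zero in $\mathbb R^m\pm i\operatorname{int}K^*$. It is therefore hyperbolic in every direction of $\operatorname{int}K^*$. By Lemma 2(b), the same argument applies to the $p_i$ and $K$. Lemma 1(c) now shows that $\operatorname{int}K$ is a component of $\{p_1\cdots p_k\ne0\}$, and likewise for $K^*$. □

The following property of hyperbolic polynomials is known [14]. We include the short proof.

**Lemma 4:** Let the homogeneous real polynomial $\pi$ have no zero in $\mathbb R^m+i\operatorname{int}K$. For $y\in\operatorname{int}K$, the matrix $-\nabla^2\log|\pi|(y)$ is positive semidefinite and maps $K$ into $K^*$.

**Proof:** For real $w$, hyperbolicity in the direction $y$ gives $\pi(y+tw)=\pi(y)\prod(1+t\theta_j)$ with real $\theta_j$. The second derivative of $-\log|\pi|$ along $w$ is then $\sum\theta_j^2\ge0$.

Next let $w,w'\in\operatorname{int}K$ and $\zeta=y+i\varepsilon w'$, with $\varepsilon>0$. The roots $t_j$ of $t\mapsto\pi(\zeta+tw)$ lie in the open lower half-plane. Hence $\langle\nabla\pi(\zeta),w\rangle/\pi(\zeta)=-\sum1/t_j$ has nonpositive imaginary part. Dividing this imaginary part by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\langle w,\nabla^2\log|\pi|(y)\,w'\rangle\le0$. □

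From now on $s=(1,\dots,1)$ and $\psi=\psi_s$. By (9), the inverse of $\nabla\psi$ is $\nabla\chi$, where

$$\chi=\sum_j\kappa_j\log|q_j|$$

for some integers $\kappa_j$. To apply Lemma 4 to $\chi$ we need their signs. This is the only step that uses (6) at boundary points in full.

**Lemma 5:** If $b$ is a weight, then all $\kappa_j\ge0$.

**Proof:** By Theorem 1, $\chi$ is smooth on $\operatorname{int}K^*$. By Lemma 2(a) and (11), $\nabla\chi(\lambda)\in K$ at the points of $\operatorname{int}K^*$ where $\det H\ne0$, and hence at all of them. Thus $\chi$ is nondecreasing along any fixed direction $e\in\operatorname{int}K^*$.

Fix $j$ and choose the sign of $q_j$ so that $q_j(e)>0$. Let $C\supset K^*$ be the hyperbolicity cone of $q_j$, and put $\tilde q=\prod_{l\ne j}q_l$. By (D), there is a $\mu\in\partial C$ with

$$a:=\nabla q_j(\mu)\ne0,\qquad\tilde q(\mu)\ne0.$$

For $\nu\in C$ and $t\ge0$ we have $q_j(\mu+t\nu)\ge0=q_j(\mu)$. Hence $a\in C^*\subset K$.

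Since $q_j$ divides $H\nabla q_j$, we have $H(\mu)a=0$. So $b(a,\mu)=0$, and (6) gives $\mu\in S(a)$. Therefore $\tilde q$ does not vanish identically on $S(a)$. As $K^*\cap a^\perp$ has an interior in $S(a)$, there is a $\bar\lambda\in K^*\cap a^\perp$ with $\tilde q(\bar\lambda)\ne0$.

The point $\bar\lambda$ lies in $C\cap a^\perp\subset\partial C$, so $q_j(\bar\lambda)=0$. If $\kappa_j$ were negative, $\chi(\bar\lambda+\varepsilon e)$ would tend to $+\infty$ as $\varepsilon\downarrow0$, contradicting monotonicity. □

**Theorem 2:** For a closed convex cone $K\subset\mathbb R^m$, with $K_0$ as in Section 2, the following are equivalent.

(i) $K$ has a quadratic multiplier formula for some $n\ge m$.

(ii) $K$ has a quadratic multiplier formula of the form (1) for every $n$.

(iii) $K_0$ has a weight.

(iv) $K_0$ is symmetric.

**Proof:** By Propositions 1 and 2, only (iii) ⇒ (iv) is left. We may suppose that $K=K_0$ and $m\ge2$. A weight satisfies Assumption 1, because $S(y)=\{0\}$ at interior points.

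For $y\in\operatorname{int}K$ put $M(y)=-\nabla^2\psi(y)$. By Theorem 1 and Lemma 4, $M(y)$ is positive semidefinite and $M(y)K\subset K^*$. By Lemma 2(e) it is nonsingular, so $\nabla\psi$ is an open map on $\operatorname{int}K$. Euler's identity gives

$$M(y)y=\nabla\psi(y).\tag{18}$$

It follows that $\lambda=\nabla\psi(y)$ lies in $\operatorname{int}K^*$. Now $M(y)^{-1}=-\nabla^2\chi(\lambda)$, and this matrix maps $K^*$ into $K$, by Lemma 5 and by Lemma 4 applied to $K^*$. Hence

$$M(y)K=K^*\qquad\forall y\in\operatorname{int}K.\tag{19}$$

Fix $\bar y\in\operatorname{int}K$. By (19), $K$ is self-dual for the inner product $\langle\cdot,M(\bar y)\,\cdot\rangle$, and every $M(\bar y)^{-1}M(y)$ is an automorphism of $K$.

Differentiating (18) in a direction $w$ gives $DM(\bar y)[w]\,\bar y=-2M(\bar y)w$. So the map $y\mapsto M(\bar y)^{-1}M(y)\bar y$, which takes values in the orbit of $\bar y$, has derivative $-2I$ at $\bar y$. All orbits in $\operatorname{int}K$ are therefore open. Since $\operatorname{int}K$ is connected, there is only one. □

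We close with three examples concerning the hypotheses.

**Example 1** (weights that are not sums of squares): For $m\ge5$ there is a quadratic form $R$ on $\wedge^2\mathbb R^m$ that is nonnegative on decomposable vectors but does not agree on them with any sum of squares of linear forms [3], [21]. Put $\Theta=\operatorname{diag}(1,-1,\dots,-1)$ and $b_1(y,\lambda)=R(y\wedge\Theta\lambda)$.

The form $b_1$ is not a sum of squares of bilinear forms. Indeed, each such form would vanish for $\Theta\lambda=y$, and so would be linear in $y\wedge\Theta\lambda$. On the other hand, $b_1$ vanishes on all complementary pairs of the second order cone. If $b_0$ is the Jordan weight of that cone, then $b_1+\varepsilon b_0$ is a weight for every $\varepsilon>0$. Since the sums of squares form a closed set, this weight is not one of them for small $\varepsilon$. □

**Example 2** (convexity and degree are both needed): Let $K=\{y\mid|y_j|\le y_m,\ j<m\}$, with $m\ge3$. This cone has $2(m-1)>m$ facets. By Lemma 1(a) and (c) it has no weight, and so it is not symmetric. Consider

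$$\langle y,\lambda\rangle^2+\sum_{j<m}(y_m^2-y_j^2)^\alpha\lambda_j^2,\qquad\alpha=1,2.\tag{20}$$

For $y\in K\setminus\{0\}$, (20) is nonnegative. It vanishes exactly when $\langle y,\lambda\rangle=0$ and $\lambda_j=0$ for all $j<m$ with $|y_j|<y_m$, that is, when $\lambda\in S(y)$. At $y=0$ it vanishes on $S(0)=\mathbb R^m$. So (1), with (20) as its second term, returns the multiplier at every nondegenerate K-T datum.

For $\alpha=1$ the degree is two, but convexity fails at some infeasible data. For $\alpha=2$ convexity holds everywhere and the degree is four. A polynomial matrix that is positive semidefinite everywhere has even degree. Thus four is the least degree at which such a matrix $G$ can serve a nonsymmetric proper cone. □

**Example 3** (the boundary condition is needed): Let $K$ be homogeneous, and let $X_1,\dots,X_\ell$ span the Lie algebra of its automorphism group. Each $\langle X_jy,\lambda\rangle$ vanishes on complementary pairs [13], and the vectors $X_jy$ span $\mathbb R^m$ at interior points $y$. So $\sum_j\langle X_jy,\lambda\rangle^2$ satisfies Assumption 1, even when $K$ is not symmetric. By contrast, the exponential cone is not semialgebraic, so by Theorem 1 it admits no form satisfying even Assumption 1. □

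## 4. CONCLUSION

Among proper cones, multiplier formulas with the convexity and the degree of the Glad–Polak formula exist exactly for the symmetric ones. The Jordan product used in the known extensions therefore already reaches every cone that such a formula can reach. For any other proper cone, a formula of the form (4) must give up degree two, polynomial coefficients, or convexity near the feasible data. Under the weaker Assumption 1, we have shown that the cone and its dual are both hyperbolicity cones. We leave open whether that assumption forces the cone to be homogeneous.

## REFERENCES

[1] D. Bakry, S. Orevkov and M. Zani: "Orthogonal Polynomials and Diffusion Operators," Ann. Fac. Sci. Toulouse Math., Vol. 30, 2021.

[2] H. Barnum, C. Ududec and J. van de Wetering: "Self-Duality and Jordan Structure of Quantum Theory Follow from Homogeneity and Pure Transitivity," arXiv:2306.00362.

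[3] R. G. Bettiol, M. Kummer and R. A. E. Mendes: "Convex Algebraic Geometry of Curvature Operators," SIAM J. Appl. Algebra Geom., Vol. 5, 2021.

[4] M. Casalis: "Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique," C. R. Acad. Sci. Paris Sér. I, Vol. 312, 1991.

[5] M.-D. Choi: "Positive Semidefinite Biquadratic Forms," Linear Algebra Appl., Vol. 12, 1975.

[6] P. Etingof, D. Kazhdan and A. Polishchuk: "When Is the Fourier Transform of an Elementary Function Elementary?" Selecta Math., Vol. 8, 2002.

[7] J. Faraut and A. Korányi: Analysis on Symmetric Cones, Oxford University Press, 1994.

[8] R. Fletcher: "A Class of Methods for Nonlinear Programming with Termination and Convergence Properties," in Integer and Nonlinear Programming, J. Abadie (ed.), North-Holland, 1970.

[9] E. H. Fukuda and B. F. Lourenço: "Exact Augmented Lagrangian Functions for Nonlinear Semidefinite Programming," Comput. Optim. Appl., Vol. 71, 2018.

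[10] E. H. Fukuda, P. J. S. Silva and M. Fukushima: "Differentiable Exact Penalty Functions for Nonlinear Second-Order Cone Programs," SIAM J. Optim., Vol. 22, 2012.

[11] L. Gårding: "An Inequality for Hyperbolic Polynomials," J. Math. Mech., Vol. 8, 1959.

[12] T. Glad and E. Polak: "A Multiplier Method with Automatic Limitation of Penalty Growth," Memorandum UCB/ERL M77/54, 1977; Math. Programming, Vol. 17, 1979.

[13] M. S. Gowda and J. Tao: "On the Bilinearity Rank of a Proper Cone and Lyapunov-Like Transformations," Math. Programming, Vol. 147, 2014.

[14] O. Güler: "Hyperbolic Polynomials and Interior Point Methods for Convex Programming," Math. Oper. Res., Vol. 22, 1997.

[15] L. Han: "The Differentiable Exact Penalty Function for Nonlinear Semidefinite Programming," Pacific J. Optim., Vol. 10, 2014.

[16] S. Lucidi: "New Results on a Continuously Differentiable Exact Penalty Function," SIAM J. Optim., Vol. 2, 1992.

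[17] Yu. E. Nesterov and M. J. Todd: "Self-Scaled Barriers and Interior-Point Methods for Convex Programming," Math. Oper. Res., Vol. 22, 1997.

[18] G. Rudolf, N. Noyan, D. Papp and F. Alizadeh: "Bilinear Optimality Constraints for the Cone of Positive Polynomials," Math. Programming, Vol. 129, 2011.

[19] A. D. Scott and A. D. Sokal: "Complete Monotonicity for Inverse Powers of Some Combinatorially Defined Polynomials," Acta Math., Vol. 213, 2014.

[20] C. Walsh: "Gauge-Reversing Maps on Cones, and Hilbert and Thompson Isometries," Geom. Topol., Vol. 22, 2018.

[21] S. M. Zoltek: "Nonnegative Curvature Operators: Some Nontrivial Examples," J. Differential Geom., Vol. 14, 1979.
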